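# Efficient frontiers of explicitly quasiconvex problems: characterization and finite-dimensional realization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which subsets of $\mathbb R^n$ are efficient frontiers of problems with $n$ continuous explicitly quasiconvex criteria on a compact convex set. The upper images of these problems are exactly the compactly generated upward sets that are stable under some strict mean applied componentwise. Equivalently, all their boundary points are supported by weighted sums built from one loss function. Every such set is already the upper image of a problem of the same kind with $4000n^3$ variables, whatever the dimension of the original decision space. As an application we obtain a converse to Popovici's theorem on Pareto reducibility: a compactly generated simply shaded set whose coordinate projections all have closed efficient frontiers comes from a finite-dimensional explicitly quasiconvex problem. The closedness assumption cannot be omitted.

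**Keywords** Explicit quasiconvexity · Efficient frontier · Simply shaded sets · Pareto reducibility · Set-valued optimization

**Mathematics Subject Classification** 90C29 · 26B25 · 52A01

## 1 Introduction

For convex multicriteria problems the possible shapes of the efficient frontier are easy to describe. The upper image $f(S)+\mathbb R^n_+$ is convex, and conversely every compact convex subset of $\mathbb R^n$ is the outcome set of a convex problem in $n$ variables.

For explicitly quasiconvex problems, research has concentrated on necessary conditions. On a compact convex domain, continuous criteria of this kind yield an efficient frontier that is connected (Benoist 1998) and contractible (Benoist 2003). Each weakly efficient solution is efficient for some subfamily of the criteria (Malivert and Boissard 1994). These properties can be traced to the simply shaded sets of Benoist and Popovici (2000, 2001). Popovici (2005) identified simple shadiness with Pareto reducibility, and Popovici (2007) established it for a class of explicitly quasiconvex set-valued maps. Two questions remain. Which geometric condition describes the explicitly quasiconvex frontiers exactly? Can additional decision variables keep producing new frontiers?

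The closest earlier results known to us concern the attainable utility sets of markets. Billera and Bixby (1973) characterized these sets for concave utilities. For quasiconcave utilities, Weber (1977) realized all finite unions of corners. Weber (1978) realized all compactly generated sets that are *convexifiable*, that is, become convex after rescaling the axes. Billera and Weber (1979) bounded the number of commodities on a dense family of attainable sets.

Our aim is to answer both questions for continuous problems on compact convex sets, ordered by $\mathbb R^n_+$. The main result (Theorem 5.1) characterizes their upper images by a two-point condition, which we call *uniform shadiness*, and by a separation property. It also shows that $4000n^3$ variables always suffice. No smoothness, genericity or bound on trade-offs is assumed. The theorem covers sets that are not convexifiable (Example 5.2), so it cannot be obtained by rescaling a convex problem.

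Section 2 collects elementary tools. Section 3 introduces uniformly shaded sets and proves the separation theorem. The separating functions obtained there may span an infinite-dimensional space, and in Sect. 4 we replace them by functions from a space of dimension at most $4000n^3$. Section 5 contains the main theorem and its consequences for Pareto reducibility and set-valued problems.

## 2 Upper images, gauges and loss functions

Fix $n\ge2$, and put $I_n:=\{1,\dots,n\}$ and $e:=(1,\dots,1)$. The relations $\le$ and $<$ between vectors are componentwise. We write $\max y$ for the largest coordinate of $y$, and $\|y\|:=\max_i|y_i|$. In decision spaces we use the Euclidean product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For $\emptyset\ne I\subset I_n$, the projections of $y\in\mathbb R^n$ and $Z\subset\mathbb R^n$ on $\mathbb R^I$ are $y_I$ and $Z_I$. We set
$$\operatorname{Min}Z:=\{y\in Z\mid \nexists z\in Z: z\le y,\ z\ne y\},\qquad \operatorname{WMin}Z:=\{y\in Z\mid \nexists z\in Z: z<y\}.$$

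A real function $g$ on a convex set is *explicitly quasiconvex* if $g(x'')\le\max\{g(x),g(x')\}$ for all $x''\in\,]x,x'[$, with strict inequality when $g(x)\ne g(x')$. For vector functions the term is understood componentwise.

A set $Z$ is *upward* if $Z=Z+\mathbb R^n_+$. It is *compactly generated* if $Z=K+\mathbb R^n_+$ for some nonempty compact $K$. In that case $Z$ is closed, $\operatorname{Min}Z=\operatorname{Min}K$, and $Z=\operatorname{Min}Z+\mathbb R^n_+$. Thus, for $f$ continuous on a compact set $S$, the *upper image* $f(S)+\mathbb R^n_+$ and the *efficient frontier* $\operatorname{Min}f(S)$ determine each other.

A closed upward set $Z$ is *simply shaded* if $z+\mathbb R_+(z'-z)\subset\operatorname{WMin}Z$ whenever $z,z'\in\operatorname{WMin}Z$ and $z\le z'$. By the main theorem of Popovici (2005), this is equivalent to the reducibility property
$$\forall y\in\operatorname{WMin}Z\quad\exists\,\emptyset\ne I\subset I_n:\quad y_I\in\operatorname{Min}Z_I. \tag{1}$$

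A *gauge* is a continuous strictly increasing function $\gamma:\mathbb R_+\to\mathbb R_+$ with $\gamma(0)=0$. A *loss function* is an increasing homeomorphism of $\mathbb R$ that fixes $0$. It need not be convex. Finite minima of gauges are gauges, and finite maxima of loss functions are loss functions.

**Lemma 2.1** *Let $\alpha,\beta:P\to\mathbb R_+$ be functions on a set $P$, with $\alpha$ bounded. Suppose that $\inf\{\beta(p)\mid\alpha(p)\ge\delta\}>0$ for every $\delta>0$. Then $\beta\ge\gamma\circ\alpha$ for some convex $\frac12$-Lipschitz gauge $\gamma$. The hypothesis holds if $P$ is compact, $\alpha$ and $\beta$ are continuous, and $\beta>0$ wherever $\alpha>0$.*

*Proof* Let $m(\delta)$ be the minimum of $1$ and the above infimum. This function is positive and nondecreasing. With $L:=\max\{1,\sup\alpha\}$, take $\gamma(s):=\frac1{2L}\int_0^s m(\delta)\,d\delta$. The last assertion follows from compactness. □

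**Lemma 2.2** *Let $A\subset\mathbb R^{k+1}$, $k\ge1$, be compact, with $A\cap(-\mathbb R^{k+1}_+)\subset\{0\}$.*

(a) *There is a gauge $\gamma$ such that $\max q\ge\gamma(\|q\|)$ for all $q\in A$.*

(b) *There is a loss function $\varphi$ such that $q_0+\sum_{j=1}^k\varphi(q_j)\ge0$ for all $(q_0,\dots,q_k)\in A$.*

*Proof* Lemma 2.1 gives (a), with $\gamma$ convex, hence onto, and $\frac12$-Lipschitz. Put $\varphi(t):=(k+1)\gamma^{-1}(t)$ for $t\ge0$ and $\varphi(t):=-\gamma(-t)/k$ for $t\le0$.

If $q_0=\max q$, then $q_0\ge\gamma(\|q\|)$, and each other term of the sum is at least $-\gamma(\|q\|)/k$. If $q_j=\max q$ with $j\ge1$, then $\varphi(q_j)\ge(k+1)\|q\|$, and each other term is at least $-\|q\|$. □

**Lemma 2.3** *If $P\subset\mathbb R\times\mathbb R^d$ is nonempty and compact and $\psi$ is a loss function, then*
$$g(x):=\max_{(t,b)\in P}\big[t+\psi(\langle b,x\rangle)\big]$$
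*is continuous and explicitly quasiconvex on $\mathbb R^d$.*

*Proof* Continuity follows from the compactness of $P$. Let $x''\in\,]x,x'[$, and consider a term that attains the maximum at $x''$. This term is either constant or strictly monotone along $[x,x']$. In the first case $g(x'')\le\min\{g(x),g(x')\}$. In the second, $g(x'')<\max\{g(x),g(x')\}$. □

## 3 Uniformly shaded sets

With a gauge $\omega$ we associate the operation
$$\mu(s,t):=\max\{s,t\}-\omega(|s-t|), \tag{2}$$
which acts on vectors componentwise. If $\omega$ is $\frac12$-Lipschitz, then $\mu$ is nondecreasing in both variables, and $\mu(s,t)$ lies strictly between $s$ and $t$ when $s\ne t$.

**Definition 3.1** An upward set $Z\subset\mathbb R^n$ is *uniformly shaded* if, for some gauge $\omega$, we have $\mu(z,z')\in Z$ for all $z,z'\in Z$.

The choice $\omega(r)=r/2$ gives midpoint convexity.

**Proposition 3.1** *Let $S$ be a nonempty compact convex subset of a Hausdorff topological linear space. If $f:S\to\mathbb R^n$ is continuous and explicitly quasiconvex, then $f(S)+\mathbb R^n_+$ is uniformly shaded.*

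*Proof* Apply Lemma 2.1 on $S\times S\times I_n$ to
$$\alpha:=|f_i(x)-f_i(x')|,\qquad \beta:=\max\{f_i(x),f_i(x')\}-f_i\big(\tfrac{x+x'}2\big),$$
and call the resulting gauge $\omega$. If $z\ge f(x)$ and $z'\ge f(x')$, then $\mu(z,z')\ge\mu(f(x),f(x'))\ge f(\frac{x+x'}2)$. □

To pass from two points to weighted families of points, we iterate (2). Put
$$\mu_1:=\mu,\qquad \mu_{k+1}(s,t):=\mu(s,\mu_k(s,t)),\qquad \nu_p:=\mu_{\lceil1/p\rceil}\quad(0<p\le1).$$
These operations commute with simultaneous translation of $s$ and $t$.

**Lemma 3.1** *Let $\omega$ be a $\frac12$-Lipschitz gauge. For every loss function $\psi$ there are loss functions $\varphi$ and $\chi$ such that*
$$\chi(\nu_p(s,t))\le\varphi(s)+p\,\psi(t)\qquad\text{for all } p\in\,]0,1],\ s,t\in[-2,2].$$

*Proof* Each $\mu_k(s,t)$ lies strictly between $s$ and $t$ when $s\ne t$. Moreover, $|\mu(s,t)-s|\le r-\omega(r)$ for $r=|s-t|$. The map $r\mapsto r-\omega(r)$ is nondecreasing and its iterates tend to $0$. Hence $\mu_k(s,t)\to s$ uniformly on $[-2,2]^2$.

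Let $A$ be the closure of the set of triples $(p\psi(t),s,-\nu_p(s,t))$. By passing to subsequences, we see that every point of $A$ has one of the forms
$$(0,s,-s)\qquad\text{or}\qquad(p\psi(t),s,-\mu_k(s,t))\quad\text{with }p>0.$$
If such a point is $\le0$, then it is $0$. For the second form, this is because $s\le0$, $t\le0$ and $\mu_k(s,t)\ge0$ force $s=t=0$. Take $\varphi$ from Lemma 2.2(b) and put $\chi(v):=-\varphi(-v)$. □

The proof of the next result uses expected losses $\sum_jp_j\varphi(s_j-t)$. This device is familiar from the shortfall risk of Föllmer and Schied (2002).

**Theorem 3.1** *Let $Z\subset\mathbb R^n$ be compactly generated and uniformly shaded. Then there is a loss function $\varphi$ such that for every $y\in\operatorname{WMin}Z$ some $\lambda\in\mathbb R^n_+\setminus\{0\}$ satisfies*
$$\sum_{i=1}^n\lambda_i\,\varphi(z_i-y_i)\ge0\qquad\text{for all }z\in Z. \tag{3}$$

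*Proof* The statement is invariant under translations and positive homotheties, so let $Z=K+\mathbb R^n_+$ with $K\subset[0,1]^n$ compact. By Lemma 2.1, the gauge in Definition 3.1 dominates a $\frac12$-Lipschitz gauge $\omega$ on $[0,1]$. For this $\omega$, the set $Z\cap[0,1]^n$ is stable under $\mu$, and hence under every $\nu_p$.

Put $N:=n+1$ and $\chi_N:=\mathrm{id}$. For $j=N-1,\dots,1$, obtain $\varphi_j$ and $\chi_j$ from Lemma 3.1 with $\psi=\chi_{j+1}$. Let $\varphi:=\max\{\mathrm{id},\varphi_1,\dots,\varphi_{N-1}\}$.

Fix $y\in\operatorname{WMin}Z$, so that $y\ge0$. We claim that the convex hull of
$$\{(\varphi(z_i-y_i))_{i\in I_n}\mid z\in K\}$$
contains no vector $<0$. Otherwise, by Carathéodory's theorem, there are $z^1,\dots,z^N\in K$, possibly repeated, and weights $p_1\ge\dots\ge p_N>0$ with $\sum_jp_j\varphi(z^j_i-y_i)<0$ for all $i$. These inequalities remain true when $y_i$ is replaced by $y'_i:=\min\{y_i,2\}$.

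Define points of $Z\cap[0,1]^n$ by $v^N:=z^N$ and $v^j:=\nu_{p_{j+1}/p_j}(z^j,v^{j+1})$. Lemma 3.1 gives
$$p_j\chi_j(v^j_i-y'_i)\le p_j\varphi(z^j_i-y'_i)+p_{j+1}\chi_{j+1}(v^{j+1}_i-y'_i)\qquad(j<N).$$
Summing over $j$, we obtain
$$p_1\chi_1(v^1_i-y'_i)\le\sum_{j=1}^Np_j\varphi(z^j_i-y'_i)<0\qquad(i\in I_n).$$
Thus $v^1<y'\le y$, contrary to $y\in\operatorname{WMin}Z$. This proves the claim.

Separating the convex hull from $-\operatorname{int}\mathbb R^n_+$ gives (3) for $z\in K$. The inequality extends to $Z$ by monotonicity. □

## 4 Separation by kernels of finite rank

We now replace the functions $z\mapsto\varphi(z_i-y_i)$ by linear functionals of one finite-dimensional lifting of $z$. At a single scale, steep exponentials serve this purpose. Transformations of this type are a known means of supporting nonconvex frontiers (Li 1996; Neussel and Stein 2025). The difficulty is to accommodate infinitely many scales in finitely many coordinates. We do so by freezing the maps on successively finer grids and reusing directions, an idea that goes back to constructions of Kolmogorov (1957) and Assouad (1983).

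Let $U:=[0,1[$. A *mesh* is a number $r=2^{-j}$ with $j\ge0$ an integer. Points $z,y\in U^m$ are *$r$-close* if
$$\big|\lfloor z_i/r\rfloor-\lfloor y_i/r\rfloor\big|\le1\qquad\text{for all }i.$$
In that case $\|z-y\|<2r$, and the points are close for all larger meshes. Points that are not $r$-close satisfy $\|z-y\|>r$.

Given meshes $1=r_0>r_1>\cdots$, the *level* of $(z,y)$ is the least $k$ for which $z$ and $y$ are not $r_k$-close. It is $\infty$ if $z=y$. The level of a pair is the minimum of the levels of its coordinates, and at a finite level $k$ we have
$$r_k<\|z-y\|<2r_{k-1}. \tag{4}$$
For the sequences $(r_k)$ and $(g_k)$ below, we set $r_\infty:=g_\infty:=0$.

**Lemma 4.1** *Let $\mathcal R$ be an infinite set of meshes, let $\varepsilon$ be a gauge with values below $1$, and put $D:=2000$. There exist*

- *meshes $1>r_1>r_2>\cdots$ in $\mathcal R$ and numbers $1\ge g_1\ge g_2\ge\dots>0$,*
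- *a loss function $\eta$ and bounded maps $\Gamma,b_1,b_2:U^2\to\mathbb R^D$,*

*such that the functions $u_i(z,y):=\langle b_i(y),\Gamma(z)\rangle$ satisfy the following at every pair of level $k\le\infty$:*

(a) *$u_i\le\eta(z_i-y_i)$ for $i=1,2$;*

(b) *$u_1+u_2\ge-\varepsilon(r_k)g_k$;*

(c) *$u_1+u_2\ge g_k$ if $\max(z-y)\ge\varepsilon(r_k)$.*

*Proof* *Step 1: one scale.* A mesh $r$ divides $U^2$ into half-open *$r$-squares*. Put
$$d_h:=\lfloor z_h/r\rfloor-\lfloor y_h/r\rfloor,\qquad q(z,y):=\sum_{h=1}^2d_h^2(d_h^2-1).$$
Then $q=0$ on $r$-close pairs and $q\ge1$ on all other pairs. Let $c:=\varepsilon(r)/(8\max\{1,\sup q\})$, and choose $T>1$ with $c(T^{\varepsilon(r)}-4)\ge2$. Define
$$w_i(z,y):=c\,q(z,y)\,(T^{z_i-y_i}-2).$$
These functions vanish on $r$-close pairs. On all other pairs,
$$\begin{aligned}
&w_i\le-c/2&&\text{if }T^{z_i-y_i}\le3/2,\\
&w_1+w_2\ge-\varepsilon(r)/2,&&\\
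&w_1+w_2\ge2&&\text{if }\max(z-y)\ge\varepsilon(r).
\end{aligned}\tag{5}$$

Let $\xi(z)\in\mathbb R^{27}$ list the products of one of the nine functions $1$, $\lfloor z_h/r\rfloor^p$ ($h=1,2$; $p=1,\dots,4$) with one of the three functions $1,T^{z_1},T^{z_2}$. Expanding $w_i$ gives $w_i(z,y)=\langle\beta_i(y),\xi(z)\rangle$. The maps $\xi,\beta_1,\beta_2$ are bounded, and they are uniformly continuous on each $r$-square.

*Step 2: adding a scale.* Call two squares of the same mesh *neighbours* if their closures meet. In particular, a square is its own neighbour. We construct meshes $r_k$ and bounded maps $\Gamma^k,b_1^k,b_2^k:U^2\to\mathbb R^D$ with two properties.

(H1) On each $r_k$-square $Q$ the maps are uniformly continuous, and the spaces
$$V_Q:=\operatorname{span}\Gamma^k(Q),\qquad B_Q:=\operatorname{span}\big(b_1^k(Q)\cup b_2^k(Q)\big)$$
have dimension at most $29$.

(H2) $V_Q\perp B_R$ whenever $Q$ and $R$ are neighbours.

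Start with the zero maps, $r_0=g_0=1$ and $\delta_0=\frac12$. Suppose that stage $k$ and a tolerance $\delta_k>0$ are given.

Run through the $r_k$-squares $Q$ in some order, choosing injective linear maps $E_Q:\mathbb R^{27}\to\mathbb R^D$ subject to two requirements:

- The range of $E_Q$ is orthogonal to $B_R$ for every neighbour $R$ of $Q$.
- It meets only in $0$ the sum of the spaces $V_{Q'}$ and the ranges of the already chosen $E_{Q'}$, where $Q'$ runs over the squares that share a neighbour with $Q$.

There are at most $9$ squares $R$ and at most $25$ squares $Q'$. The choice is therefore possible, since
$$D\ge9\cdot29+25\cdot(29+27)+27.$$

Fix a square $R$ and let $Q$ run over its neighbours. By the second requirement, the space $\sum_QV_Q$ and the ranges of the $E_Q$ form a direct sum. Hence there is a linear map $H_R:\mathbb R^D\to\mathbb R^{27}$ with
$$H_R(V_Q)=\{0\},\qquad H_RE_Q=\mathrm{id}\qquad\text{for all neighbours }Q\text{ of }R.$$

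For a mesh $r_{k+1}<r_k$, let $\bar z$ denote the lower left corner of the $r_{k+1}$-square containing $z$. By (H1), we can choose $r_{k+1}\in\mathcal R$ so small that replacing $z$ by $\bar z$ changes each of the three maps by at most $\delta_k/2$. Take $w_i,\xi,\beta_i$ from Step 1 for this mesh, and write $c_{k+1},T_{k+1}$ for the corresponding constants. For $z\in Q$ and $y\in R$ define
$$\Gamma^{k+1}(z):=\Gamma^k(\bar z)+\sqrt{g_{k+1}}\,E_Q\xi(z),\qquad b_i^{k+1}(y):=b_i^k(\bar y)+\sqrt{g_{k+1}}\,H_R^{\mathsf T}\beta_i(y).$$
Here $g_{k+1}\in\,]0,g_k]$ is so small that the added terms have norm at most $\delta_k/2$.

When $Q$ and $R$ are neighbours, three of the four terms in the scalar product of these vectors vanish. Thus
$$\langle b_i^{k+1}(y),\Gamma^{k+1}(z)\rangle=g_{k+1}w_i(z,y)\qquad\text{on all }r_k\text{-close pairs}. \tag{6}$$
Since $w_i$ vanishes on $r_{k+1}$-close pairs, (H2) holds at stage $k+1$. So does (H1), because the frozen terms are constant on each new square and the added terms stay in a space of dimension at most $27$. Finally, put $\delta_{k+1}:=\min\{\delta_k/2,\ g_{k+1}c_{k+1}/16\}$.

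*Step 3: the limit.* All the maps have norm at most $1$. They converge uniformly to maps $\Gamma,b_1,b_2$, which lie within $2\delta_k$ of those of stage $k$. Consequently,
$$\big|u_i(z,y)-\langle b_i^k(y),\Gamma^k(z)\rangle\big|\le4\delta_k\le g_kc_k/4\qquad(k\ge1). \tag{7}$$
At a finite level $k$, assertions (b) and (c) follow from (5)–(7) and $c_k\le\varepsilon(r_k)/8$. On $r_k$-close pairs, (H2) and (7) give $|u_i|\le4\delta_k$. In particular $u_i(y,y)=0$, which settles (b) and (c) at level $\infty$.

To prove (a), let $A$ be the closure of the set of all pairs $(-u_i(z,y),\,z_i-y_i)$, $i=1,2$. Consider a sequence of such pairs with a limit $\le0$. Suppose that a subsequence has a constant finite level $k$. Along it we eventually have $T_k^{z_i-y_i}\le3/2$, so (5)–(7) give $-u_i\ge g_kc_k/4$. This is impossible. Thus the levels tend to $\infty$, and the limit is $(0,0)$. Lemma 2.2(b) now provides $\eta$. □

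The planar construction suffices for every group of criteria.

**Lemma 4.2** *Let $\mathcal R$ be an infinite set of meshes and let $\varepsilon$ be any gauge. There exist $(r_k)$, $(g_k)$ and a loss function $\eta$ as in Lemma 4.1, together with bounded maps*
$$\Gamma,\ b_i^I:U^n\to\mathbb R^{Dn^2}\qquad(i\in I\subset I_n),$$
*with the following property. Put $u_i^I(z,y):=\langle b_i^I(y),\Gamma(z)\rangle$ and $\sigma^I:=\sum_{i\in I}u_i^I$. If $(z_I,y_I)$ has level $k\le\infty$, then:*

(a) *$u_i^I\le\eta(z_i-y_i)$;*

(b) *$\sigma^I\ge-\varepsilon(r_k)g_k$;*

(c) *$\sigma^I\ge g_k$ if $\max(z_I-y_I)\ge\varepsilon(r_k)$.*

*Proof* Apply Lemma 4.1 to the gauge $\tilde\varepsilon:=\varepsilon/(2n^2(1+\varepsilon))$, and denote its lifting and loss function by $\tilde\Gamma$ and $\tilde\eta$. Write $z_{hj}:=(z_h,z_j)$ and let $\Gamma(z):=(\tilde\Gamma(z_{hj}))_{h,j\in I_n}$. The functions
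$$u_i^I(z,y):=2\sum_{h\in I}\big[u_1(z_{ih},y_{ih})+u_2(z_{hi},y_{hi})\big]$$
have the required form, and (a) holds with $\eta:=\max\{\tilde\eta,4n\tilde\eta\}$. Moreover,
$$\sigma^I(z,y)=2\sum_{h,j\in I}(u_1+u_2)(z_{hj},y_{hj}).$$
Every pair in this sum has level at least $k$, so every term is at least $-\tilde\varepsilon(r_k)g_k$. This gives (b).

For (c), choose $h\in I$ such that $(z_h,y_h)$ has level $k$, and $j\in I$ with $z_j-y_j\ge\varepsilon(r_k)$. The corresponding term is at least $g_k$. Hence $\sigma^I\ge2g_k(1-n^2\tilde\varepsilon(r_k))\ge g_k$. □

We call the data of Lemma 4.2 a *kernel system for $(\mathcal R,\varepsilon)$*. The weights in (3) may differ by arbitrarily large factors, and some may vanish. We handle all weights at once by combining $2n$ kernel systems.

**Theorem 4.1** *Let $\varphi$ be a loss function and put $d:=4000n^3$. There exist a loss function $\psi$, a bounded map $\Gamma:U^n\to\mathbb R^d$ and a constant $L$ with the following property. For all $y\in U^n$ and $\lambda\in\mathbb R^n_+\setminus\{0\}$, there are $\Lambda\in\mathbb R^n_+\setminus\{0\}$ and vectors $b_1,\dots,b_n\in\mathbb R^d$ of norm at most $L$ such that, for every $z\in U^n$,*
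$$\langle b_i,\Gamma(z)\rangle\le\psi(z_i-y_i)\qquad(i\in I_n), \tag{8}$$
$$\sum_i\lambda_i\varphi(z_i-y_i)\ge0\quad\Longrightarrow\quad\sum_i\Lambda_i\langle b_i,\Gamma(z)\rangle\ge0. \tag{9}$$

*Proof* *Step 1: a chain of gauges.* Let $a\in[-1,1]^n$ and $\theta\in[0,1]^n$ with $\theta_n=0$. The numbers $\theta_m$ will be the ratios of consecutive weights. Define
$$t_n:=0,\qquad t_m:=\varphi(a_{m+1})+\theta_{m+1}t_{m+1}\quad(m<n),$$
$$v_m:=(a_1,\dots,a_m,\theta_mt_m),\qquad h_m:=\max\{a_1,\dots,a_m\}.$$
Fix $C>0$ bounding all $|t_m|$.

We choose gauges $\kappa_1,\dots,\kappa_n$ successively, and call the index $m$ *balanced* at $(a,\theta)$ if $\max v_m\ge\kappa_m(\|v_m\|)$. The gauges will have two properties.

(B1) If $\varphi(a_1)+\theta_1t_1\ge0$, then $1$ is balanced.

(B2) If $m<n$ is balanced and $\theta_m>0$, then $m+1$ is balanced or $h_m\ge\kappa_{m+1}(\theta_m)$.

Lemma 2.2(a) provides $\kappa_1$ satisfying (B1). Suppose that $\kappa_m$ is given. On the compact set where $m$ is balanced, consider
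$$\beta:=\max\{\max v_{m+1},\,-t_m\}.$$
If $\beta\le0$, both summands of $t_m$ are nonpositive while $t_m\ge0$, so both vanish. Then $v_m\le0$, and balancedness forces $v_m=0$. Thus $v_{m+1}=0$ and $\beta=0$. By Lemma 2.1, there is a gauge $\gamma$ with $\beta\ge\gamma(\|v_{m+1}\|)$ on this set. Put
$$\kappa_{m+1}(s):=\min\{\gamma(s),\ \kappa_m(s\gamma(s))\}.$$

To check (B2), suppose that $m+1$ is not balanced, and let $s:=\|v_{m+1}\|>0$. Since $\max v_{m+1}<\gamma(s)$, we have $t_m\le-\gamma(s)$. The last coordinate of $v_m$ is therefore at most $-\theta_m\gamma(s)<0$, and balancedness of $m$ yields
$$\kappa_m(\theta_m\gamma(s))\le h_m\le\max v_{m+1}<\kappa_m(s\gamma(s)).$$
Hence $\theta_m<s$, and $h_m\ge\kappa_m(\theta_m\gamma(\theta_m))\ge\kappa_{m+1}(\theta_m)$.

*Step 2: a chain of kernel systems.* A *configuration* consists of $z,y\in U^n$, a vector $\theta$ as above, and a permutation $\pi$ of $I_n$. It determines
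$$a_j:=z_{\pi(j)}-y_{\pi(j)},\qquad J_m:=\pi(\{1,\dots,m\}).$$
For $m=n,\dots,1$ we construct two kernel systems, a rule that selects one of them according to $\theta_m$, and a coefficient $c_m=c_m(\theta_m)\in[0,1]$. With $\sigma^{J_m}$ taken from the selected system, these define bounded functions of the configuration:
$$W_{n+1}:=0,\qquad W_m:=\sigma^{J_m}(z,y)+c_mW_{m+1}.$$
We shall ensure that, for some gauge $\rho_m$,
$$W_m\ge\rho_m(\|v_m\|)\qquad\text{whenever }m\text{ is balanced}. \tag{10}$$

For $m=n$, take $c_n:=0$ and two copies of a system with $\varepsilon=\kappa_n$. Suppose that $n$ is balanced and $(z,y)$ has level $k$. Then $h_n\ge\kappa_n(r_k)$, so $W_n\ge g_k$. By (4), the level is bounded when $\|v_n\|$ is bounded away from $0$. Lemma 2.1 gives (10).

Now let $m<n$, and suppose that stage $m+1$ is complete. Choose $M\ge1$ with $|W_{m+1}|\le M$, and put
$$\varepsilon(r):=\min\Big\{r,\ \kappa_m(r),\ \frac{\rho_{m+1}(r)}{4M}\Big\},$$
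$$G(r):=\{s\in\,]0,1]\mid \kappa_m(r)\le Cs,\ \kappa_{m+1}(s)<2r\}.$$
Each set $G(r)$ is bounded away from $0$, and these sets shrink towards $0$ as $r\to0$. Hence there are infinitely many meshes whose sets $G(r)$ are pairwise disjoint. Split these meshes into two infinite sets $\mathcal R'$ and $\mathcal R''$, and take kernel systems for $(\mathcal R',\varepsilon)$ and $(\mathcal R'',\varepsilon)$.

A given $\theta_m$ lies in at most one of these sets $G(r)$. We can therefore select a system for which $\theta_m\notin G(r_k)$ for all $k\ge1$. In that system, let $\ell$ be the least $k\ge1$ with $2r_k\le\kappa_{m+1}(\theta_m)$, and let $\ell:=\infty$ if $\theta_m=0$. Put $c_m:=g_\ell/(2M)$. By construction,
$$C\theta_m<\kappa_m(r_k)\qquad\text{for }1\le k<\ell. \tag{11}$$

Suppose that $m$ is balanced, and let $k$ be the level of $(z_{J_m},y_{J_m})$ in the selected system. There are four cases.

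(i) *$k<\ell$.* By (4) and (11), $\max v_m\ge\kappa_m(r_k)>|\theta_mt_m|$. Thus $h_m\ge\varepsilon(r_k)$, and Lemma 4.2(c) gives $W_m\ge g_k-g_\ell/2\ge g_k/2$.

(ii) *$\ell$ is finite, $\ell\le k$, and $m+1$ is not balanced.* By (B2), $h_m\ge2r_\ell$. The pair is therefore not $r_\ell$-close, so $k=\ell$. Since $h_m\ge\varepsilon(r_\ell)$, we obtain $W_m\ge g_\ell/2$.

(iii) *$\ell$ is finite, $\ell\le k$, and $m+1$ is balanced.* Here $r_k\le\|v_{m+1}\|$ and $g_k\le g_\ell$. Lemma 4.2(b) and the induction hypothesis give
$$W_m\ge-\frac{g_k}{4M}\rho_{m+1}(r_k)+\frac{g_\ell}{2M}\rho_{m+1}(\|v_{m+1}\|)\ge\frac{g_\ell}{4M}\rho_{m+1}(\|v_{m+1}\|).$$

(iv) *$k=\ell=\infty$.* Then $c_m=0$ and $W_m\ge0$.

In every case,
$$W_m\ge g_{\min\{k,\ell\}}\cdot\min\Big\{\frac12,\ \frac{\rho_{m+1}(\|v_{m+1}\|)}{4M}\Big\}. \tag{12}$$

Assume in addition that $\|v_m\|\ge\delta>0$. If $\|(a_1,\dots,a_m)\|\ge\delta$, then (4) bounds $k$ from above, and $\|v_{m+1}\|\ge\delta$. Otherwise $\theta_m|t_m|\ge\delta$. Then $\theta_m\ge\delta/C$ bounds $\ell$ from above, while $|t_m|\ge\delta$ bounds $\|v_{m+1}\|$ away from $0$. In both situations the right side of (12) has a positive lower bound depending only on $\delta$. Lemma 2.1 gives (10).

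*Step 3: assembling the lifting.* Let $\Gamma$ be the concatenation of the liftings of all $2n$ systems. It takes values in a space of dimension $2n\cdot Dn^2=d$. Let $\eta$ be the maximum of their loss functions, and put $\psi:=\max\{\eta,n\eta\}$.

Given $y$ and $\lambda$, choose $\pi$ with $\lambda_{\pi(1)}\ge\dots\ge\lambda_{\pi(n)}$. For $m<n$ put $\theta_m:=\lambda_{\pi(m+1)}/\lambda_{\pi(m)}$, where $0/0:=0$. This fixes the selected systems and the coefficients $c_m$ independently of $z$. Define
$$\Lambda_{\pi(j)}:=c_1\cdots c_{j-1},\qquad b_{\pi(j)}:=\sum_{m=j}^nc_j\cdots c_{m-1}\,b^{J_m}_{\pi(j)}(y).$$
Empty products equal $1$, and the $m$th summand is placed in the coordinate block of the system selected at stage $m$.

Then $\Lambda_{\pi(1)}=1$, and the vectors $b_i$ are bounded independently of $y$ and $\lambda$. The coefficients in $b_{\pi(j)}$ are nonnegative and their sum lies in $[1,n]$. Hence Lemma 4.2(a) gives (8). Finally,
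$$\sum_i\lambda_i\varphi(z_i-y_i)=\lambda_{\pi(1)}\big(\varphi(a_1)+\theta_1t_1\big),\qquad\sum_i\Lambda_i\langle b_i,\Gamma(z)\rangle=W_1.$$
Thus (9) follows from (B1) and (10). □

## 5 Realization of efficient frontiers

We can now prove the main result.

**Theorem 5.1** *For a compactly generated set $Z\subset\mathbb R^n$, the following assertions are equivalent:*

1° *$Z=f(S)+\mathbb R^n_+$ for a compact convex subset $S$ of a Hausdorff topological linear space and a continuous explicitly quasiconvex function $f:S\to\mathbb R^n$.*

2° *$Z$ is uniformly shaded.*

3° *There is a loss function $\varphi$ such that every $y\in\operatorname{WMin}Z$ satisfies (3) for some $\lambda\in\mathbb R^n_+\setminus\{0\}$.*

4° *$Z=f(S)+\mathbb R^n_+$ for a compact convex set $S\subset\mathbb R^d$, $d=4000n^3$, and a function $f$ that is continuous and explicitly quasiconvex on all of $\mathbb R^d$.*

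*Proof* The implication $4^\circ\Rightarrow1^\circ$ is immediate. Proposition 3.1 gives $1^\circ\Rightarrow2^\circ$, and Theorem 3.1 gives $2^\circ\Rightarrow3^\circ$.

$3^\circ\Rightarrow4^\circ$. After a translation and a positive homothety, $Z=K+\mathbb R^n_+$ with $K\subset[0,\frac13]^n$ compact. Take $\psi,\Gamma,L$ from Theorem 4.1, and let $S$ be the closed convex hull of $\Gamma(K)$. This set is compact because $\Gamma$ is bounded. For $i\in I_n$, the set
$$P_i:=\{(t,b)\in[0,1]\times\mathbb R^d\mid |b|\le L,\ \langle b,\Gamma(z)\rangle\le\psi(z_i-t)\ \text{ for all }z\in K\}$$
is compact and contains $(0,0)$. By Lemma 2.3, the function
$$f_i(x):=\max_{(t,b)\in P_i}\big[t+\psi^{-1}(\langle b,x\rangle)\big]$$
is continuous and explicitly quasiconvex on $\mathbb R^d$. It is also nonnegative.

By the definition of $P_i$, we have $f(\Gamma(z))\le z$ for $z\in K$. Hence $Z\subset f(S)+\mathbb R^n_+$. Quasiconvexity and continuity also give $f\le e/3$ on $S$.

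Suppose that $f(x)\notin Z$ for some $x\in S$. Since $f(x)+e/3\in Z$, there is a least $\tau\in\,]0,\frac13]$ for which $y:=f(x)+\tau e$ belongs to $Z$. Then $y\in U^n\cap\operatorname{WMin}Z$. Take $\lambda$ from 3°, and then $\Lambda,b_1,\dots,b_n$ from Theorem 4.1.

By (8), $(y_i,b_i)\in P_i$. Therefore
$$y_i+\psi^{-1}(\langle b_i,x\rangle)\le f_i(x)<y_i,$$
so $\langle b_i,x\rangle<0$ for every $i$. On the other hand, by (3) and (9), the functional $\sum_i\Lambda_i\langle b_i,\cdot\rangle$ is nonnegative on $\Gamma(K)$, and hence on $S$. This is a contradiction, so $f(S)\subset Z$. □

*Remark 5.1* Equal upper images have equal coordinate projections. The problems in 1° and 4° thus have the same efficient frontier for every subfamily of the criteria.

*Remark 5.2* We do not claim that the cubic bound is optimal. At least $n-1$ variables can be necessary. Indeed, if the upper image is $\{y\ge0\mid\sum_iy_i\ge1\}$, then any $n-1$ of the convex sets $\{x\in S\mid f_i(x)\le0\}$ meet, but all $n$ do not. Helly's theorem gives $\dim S\ge n-1$.

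We next turn to Pareto reducibility.

**Proposition 5.1** *Let $Z$ be compactly generated. Suppose that there are compact, possibly empty, sets $A_I\subset\operatorname{Min}Z_I$ such that every $y\in\operatorname{WMin}Z$ satisfies $y_I\in A_I$ for some nonempty $I\subset I_n$. Then the assertions of Theorem 5.1 hold.*

*Proof* Write $Z=K+\mathbb R^n_+$ with $K$ compact. The compact set $\{(0,z_I-w)\mid z\in K,\ w\in A_I\}$ contains no nonzero vector $\le0$. By Lemma 2.2(b), there is a loss function $\varphi_I$ with
$$\sum_{i\in I}\varphi_I(z_i-w_i)\ge0\qquad(z\in K,\ w\in A_I).$$
Assertion 3° follows with $\varphi:=\max_I\varphi_I$, taking for $\lambda$ the indicator vector of a set $I$ with $y_I\in A_I$. □

For a set-valued map $F:S\to2^{\mathbb R^n}$ on a convex set, Popovici (2007) considers the following selection property.

(P) Whenever $v\in F(x)$, $v'\in F(x')$, $v\le y$ and $v'<y$, there is a componentwise upper semicontinuous selection $s(t)\in F((1-t)x+tx')$, $t\in[0,1]$, with $s(0)\le v$, $s(1)\le v'$ and $s(t)<y$ for $t\in\,]0,1[$.

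Theorem 4.1 of that paper shows that, under (P), the set $F(S)+\mathbb R^n_+$ is simply shaded as soon as it is closed. Continuous explicitly quasiconvex functions, viewed as set-valued maps, satisfy (P). We obtain the following converse.

**Corollary 5.1** *Let $Z$ be compactly generated, and suppose that $\operatorname{Min}Z_I$ is closed for every nonempty $I\subset I_n$. The following assertions are equivalent:*

1° *$Z=F(S)+\mathbb R^n_+$ for a set-valued map satisfying* (P).

2° *$Z$ is simply shaded.*

3° *$Z$ has the reducibility property (1).*

4° *$Z$ is the upper image of a continuous explicitly quasiconvex function on a compact convex subset of $\mathbb R^{4000n^3}$.*

*Proof* The implications $4^\circ\Rightarrow1^\circ\Rightarrow2^\circ\Rightarrow3^\circ$ are the results of Popovici (2005, 2007) recalled above. For $3^\circ\Rightarrow4^\circ$, write $Z=K+\mathbb R^n_+$ with $K$ compact. The closed sets $A_I:=\operatorname{Min}Z_I$ lie in $K_I$, so Proposition 5.1 applies. □

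**Corollary 5.2** *Let $H:\mathbb R^n_+\to\mathbb R$ be continuous and strictly increasing in each variable, with $\{H\le0\}$ bounded. Then $Z:=\{y\ge0\mid H(y)\ge0\}$ satisfies the assertions of Theorem 5.1.*

*Proof* Choose $c>0$ with $\{H\le0\}\subset[0,c[^n$. Then $Z$ is generated by $Z\cap[0,c]^n$. Every weakly efficient point either has a zero coordinate or belongs to the compact set $\{H=0\}\subset\operatorname{Min}Z$. Apply Proposition 5.1 with $A_{I_n}:=\{H=0\}$, $A_{\{i\}}:=\{0\}\cap Z_{\{i\}}$, and the other sets $A_I$ empty. □

The first example below shows that closedness cannot be omitted from Corollary 5.1. The second shows that Theorem 5.1 reaches beyond convexifiable sets.

*Example 5.1* Let $Z:=\{y\in\mathbb R^3_+\mid H(y)\ge1\}$, where
$$H(y):=\max\{y_1,y_2\}+y_3(1+y_1+y_2).$$
This set is generated by $Z\cap[0,1]^3$. A weakly efficient point with $y_i=0$ satisfies (1) with $I=\{i\}$. A weakly efficient point $y>0$ has $H(y)=1$, and it is efficient because $H(z)<H(y)$ whenever $0\le z\le y$ and $z\ne y$. Thus $Z$ is simply shaded.

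However, for any gauge $\omega$, operation (2) sends the points $(1,0,0)$ and $(0,1,0)$ of $Z$ to $(1-\omega(1),1-\omega(1),0)\notin Z$. Hence $Z$ is not the upper image of any continuous explicitly quasiconvex function on a compact convex set.

The constant map $F\equiv Z$ nevertheless satisfies (P). Let $v,v'\in Z$ with $v\le y$ and $v'<y$. By simple shadiness, none of the points $y^k:=v+(y-v)/k$ is weakly efficient. Choose $w^k\in Z$ with $w^k<y^k$ and $w^1=v'$. Put $s(0):=v$, $s(1):=v'$, and $s:=w^k$ on $]\frac1{k+1},\frac1k[$. For $k\ge2$, let $s(1/k)$ be the componentwise maximum of $w^{k-1}$ and $w^k$. This selection has the required properties.

*Example 5.2* By Corollary 5.2, the set
$$Z:=\{y\in\mathbb R^3_+\mid\max\{2y_1+y_2,\ y_1+2y_2\}+3y_3\ge3\}$$
is the upper image of a finite-dimensional explicitly quasiconvex problem. Suppose that rescaling the axes by gauges $\gamma_1,\gamma_2,\gamma_3$ makes it convex.

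For $r\in[\frac13,\frac23]$ and $a\in\,]0,\frac16]$, the section of $Z$ at $y_3=1-r$ has $(r,r)$ as an efficient point and contains $(r+a,r-2a)$ and $(r-2a,r+a)$. The rescaled section is therefore supported at the image of $(r,r)$ by weights $(1,s)$ with $s>0$. Put $G_s:=\gamma_1+s\gamma_2$. Adding the two support inequalities gives
$$G_s(r+a)-G_s(r)\ge G_s(r)-G_s(r-2a)\qquad\text{for all }a\in\,]0,\tfrac16].$$

For each integer $j$, the set of $r$ for which this holds with some $s\in[(3/2)^j,(3/2)^{j+1}]$ is closed. By Baire's theorem, one of these sets contains an interval $[r',r'']$ with $r'<r''$. On that interval, $G:=G_{(3/2)^j}$ satisfies
$$\tfrac32\big(G(r+a)-G(r)\big)\ge G(r)-G(r-2a).$$
Integrate over $[r',r'']$, divide by $a$, and let $a\to0$. We obtain $\frac32(G(r'')-G(r'))\ge2(G(r'')-G(r'))$, which is impossible. Hence $Z$ is not convexifiable.
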